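# Cover-flow Smoothing: Certified Robustness against Graph Injection without a Degree Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-aware bi-smoothing defends black-box graph classifiers against $\rho$ injected nodes. Its advantage over bagging rests on the assumption that each injected node has at most $\tau$ edges. We ask whether the defender can get the same advantage from the degrees of its own graph, with no limit on the attacker's edges. We show that it can. *Cover-flow smoothing* certifies up to $\rho$ injected nodes of arbitrary degree, under evasion or poisoning, and keeps every edge $uv$ of every graph with probability at least $0.4/(\rho(d_u+d_v))$. Among schemes with this degree profile, its largest radius is optimal within a factor $3/2$. Schemes that ignore the graph structure keep only $O(1/\rho^2)$ of the edges. Arguments that add up the worst-case effects of single nodes, including those based on node-stable degree projections, lose a logarithmic factor. The construction extends to larger subgraphs and also yields a deterministic collective certificate that depends on no degree.

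## 1. Introduction

A graph injection attack (GIA) adds new nodes to a graph in order to change the predictions of a model. Randomized smoothing defends against it by deleting edges at random and taking a majority vote. The price is the information deleted, so the basic trade-off is between the certified radius $\rho$ and the probability that an edge survives.

Lai, Zhu, Pan and Zhou [1] improved this trade-off by allowing each injected node only $\tau$ edges, with $\tau$ close to the average degree. Their node-aware bi-smoothing can then keep an edge with probability of order $1/(\rho\tau)$. Without the budget it keeps only $O(1/\rho^2)$. The budget is motivated by stealth, but nothing in the defense enforces it. *Can the degrees of the defended graph take the place of the attacker's degree budget?*

**Do existing tools answer the question?** There are two candidates.

1. Node-centric hashing [5, 6] tolerates arbitrary degrees. It uses directed subgraphs and requires a message-passing base classifier, so it does not cover the black-box setting of [1].
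2. Projections from differential privacy [9–13] reduce a graph to a chosen maximum degree $D$. They can be followed by edge deletion, but one threshold must then serve the whole graph. A small $D$ gives no guarantee at hubs, and a large $D$ makes every edge pay for them.

Combining thresholds does not remove this difficulty. We prove that serving all degrees at once forces the expected number of edges changed by a single node to be unbounded.

**Our approach.** We do not count changed edges. We run a gradient flow that builds a fractional vertex cover, and we sample each edge according to how long it stays uncovered. An energy inequality shows that $\rho$ injected nodes move the *square roots* of the sampling weights by at most $\sqrt\rho$ in Euclidean norm. This bounds the Hellinger distance between the smoothing distributions, which suffices for a certificate.

| Scheme | Injected degree | Base classifier | Survival of $uv$ at radius $\rho$ |
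|---|---|---|---|
| Bi-smoothing [1] | $\le\tau$ | black box | $1/(\rho\tau)+1/\rho^2$ |
| Bi-smoothing, bagging [3] | any | black box | $1/\rho^2$ |
| Node-centric hashing [5, 6] | any | message passing | $1/\rho$ per direction |
| Projection, then edge deletion | any | black box | $1/(\rho D)$ if degrees are $\le D$ |
| **Cover-flow smoothing** | any | black box | $1/(\rho(d_u+d_v))$ on every graph |

*Table 1. Orders of magnitude for a unanimous vote.*

Our contributions are the following.

- We construct edge and subgraph weights that are stable under injections of any degree (Theorem 1). Edge weights with the same stability can be computed in near-linear time (Theorem 4).
- We derive a black-box certificate and a collective certificate, neither with a degree budget (Theorems 2 and 3).
- We prove matching limits for all deletion schemes, and a polynomial gap to schemes that ignore the graph structure (Theorem 5).
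- We prove that a node-by-node analysis cannot reach our guarantee (Theorem 6).

**Organization.** Sections 2 and 3 give the background and the problem. Section 4 presents the scheme, Section 5 its implementation, and Section 6 the lower bounds. Sections 7–9 cover related work, limitations and conclusions. Complete proofs are in Appendix A.

## 2. Background

### 2.1 Node Classification

A graph $G=(\mathcal V,\mathcal E,X)$ is finite, simple and undirected, with node features $X$. A base classifier $f$ gives each node $v$ a label $f_v(G)\in\{1,\dots,C\}$. As in [1], we assume only that adding isolated nodes does not change the predictions at other nodes. For poisoning, $f$ includes the training procedure.

### 2.2 Randomized Smoothing

A *deletion scheme* $\phi$ maps each graph to a random spanning subgraph, which we identify with its edge set. The smoothed classifier is
$$g_v(G)=\arg\max_y p_{v,y}(G),\qquad p_{v,y}(G)=\mathbb P(f_v(\phi(G))=y).$$

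A scheme is *oblivious* if it intersects $\mathcal E$ with a random set of node pairs whose law depends only on $\mathcal V$ and $X$. Bi-smoothing, which deletes nodes with probability $p_n$ and edges with probability $p_e$, is oblivious. So are bagging and undirected hash partitions.

## 3. Problem Statement

### 3.1 Threat Model

The set $B_\rho(G)$ consists of the graphs obtained from $G$ by adding at most $\rho$ nodes, with arbitrary features and arbitrary incident edges. It is the perturbation set of [1] with $\tau=\infty$. The defender does not know which nodes were injected.

### 3.2 Goal of the Defense

A scheme *supports radius $\rho$* if a unanimous vote can never be overturned. That is, for all $f,G,v$, the equality $p_{v,y_A}(G)=1$ implies $p_{v,y_A}(G')\ge p_{v,y}(G')$ for all $y$ and all $G'\in B_\rho(G)$. Our lower bounds need only this weak form of robustness. Our certificate covers general votes.

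A scheme has *rate $\kappa$* if, for every graph and every set $F$ of its edges,
$$\mathbb P(\phi(G)\cap F=\emptyset)\le\exp\Big(-\kappa\sum_{uv\in F}\frac1{d_u+d_v}\Big),\tag{1}$$
where $d_u$ is the degree of $u$. This holds if edges are kept independently with probabilities at least $1-e^{-\kappa/(d_u+d_v)}$.

We want radius $\rho$ at rate $\Omega(1/\rho)$. Each edge would then survive as though the attacker's budget were comparable to the degrees at that edge.

## 4. Certified Robustness without a Degree Budget

### 4.1 A Direct Attempt

One might keep $uv$ independently with probability $\kappa/(d_u+d_v)$. This fails for a single injected node. In a large perfect matching, a new node joined to every node halves the survival probability of all clean edges. A classifier that counts those edges detects the change with probability tending to one. A node of high degree must therefore lose its influence before it affects the weights around its neighbors.

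### 4.2 Cover-flow Smoothing

We sample *pieces*. A piece rule gives each graph a family $\mathcal M(G)$ of subgraphs, each with between $2$ and $k$ nodes. We require that if $G$ is an induced subgraph of $G'$, then $\mathcal M(G)$ consists of the pieces of $G'$ whose nodes all lie in $G$. The main example is the family of edges. Another is the family of connected induced subgraphs with $2$ to $k$ nodes.

Write $u\in M$ if $u$ is a node of $M$, and $|M|$ for the number of its nodes. Let $d_u$ be the number of pieces containing $u$, and put $\Delta_M=\sum_{u\in M}d_u$. When the pieces are edges, $\Delta_{uv}$ is the sum of the two degrees.

Each node has a cover value $b_u(t)$, which evolves by
$$b_u(0)=0,\qquad \dot b_u=\sum_{M\ni u}z_M,\qquad z_M=\Big(1-\sum_{u\in M}b_u\Big)_+.\tag{2}$$
This is the gradient flow of the convex function $\frac12\sum_M z_M^2$. The right-hand side is globally Lipschitz, so there is a unique solution for all $t\ge0$. Define
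$$w_M(G)=2\int_0^\infty z_M(t)^2\,dt,$$
and set $w_M(G)=0$ for $M\notin\mathcal M(G)$. On regular graphs and on stars, the edge weights equal $1/(d_u+d_v)$.

**Cover-flow smoothing** with parameter $\lambda>0$ selects each piece independently with probability $1-e^{-\lambda w_M(G)}$. It keeps the edges of the selected pieces.

**Theorem 1.** *For every piece rule and every graph $G$:*

*(a) $w_M(G)\ge 2/(3\Delta_M)$ for every $M\in\mathcal M(G)$.*

*(b) For every $G'\in B_\rho(G)$,*
$$\sum_M\Big(\sqrt{w_M(G')}-\sqrt{w_M(G)}\Big)^2\le\rho.$$

*(c) $\sum_{M\ni u}w_M(G)\le1$ for every node $u$.*

*Proof (sketch).* A node with cover value $1$ behaves as if it were absent. The clean and attacked flows therefore solve the same equation, from starting points at squared distance at most $\rho$. Any disagreement in $z$ uses up part of that distance. See Appendix A.1. ∎

### 4.3 Condition for Certified Robustness

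**Theorem 2.** *Let $g$ be the cover-flow smoothing of any base classifier. Suppose that*
$$p_{v,y_A}(G)\ge\underline{p_A}>\overline{p_B}\ge\max_{y\ne y_A}p_{v,y}(G).$$
*Then $g_v(G')=y_A$ for every $G'\in B_\rho(G)$ if*
$$e^{-\lambda\rho}>1-\tfrac12\Big(\sqrt{\underline{p_A}}-\sqrt{\overline{p_B}}\Big)^2.\tag{3}$$

*Proof (sketch).* By Theorem 1(b), the two smoothing distributions have Hellinger affinity at least $e^{-\lambda\rho/2}$. Changing the winning class requires a smaller affinity. See Appendix A.2. ∎

**Corollary 1.** *With $\lambda=0.69/\rho$, the scheme supports radius $\rho$ and keeps each piece $M$ with probability at least $0.4/(\rho\Delta_M)$. With edges as pieces and $\lambda=3\kappa/2$, it has rate $\kappa$ and supports every radius $\rho<\frac{2\ln2}{3\kappa}$.*

*Proof.* For a unanimous vote, (3) reads $\lambda\rho<\ln2$. For the first claim, put $x=0.46/(\rho\Delta_M)\le0.23$. By Theorem 1(a), the piece is selected with probability at least $1-e^{-x}\ge x(1-x/2)\ge0.4/(\rho\Delta_M)$. The second claim follows from Theorem 1(a) and independence. ∎

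Larger pieces preserve structures that span several hops. Fix $k$ and a bound on the clean degrees. Then every connected subgraph on $k$ nodes can be kept with probability $\Omega(1/\rho)$. Under bi-smoothing this probability is at most $(1-p_n)^k(1-p_e)^{k-1}=O(\rho^{-k/2})$, even when $\tau=1$. Under node-centric hashing with a random hash, a given subgraph carries all messages of a $k$-node tree to its root with probability $O(\rho^{-(k-1)})$.

### 4.4 A Collective Certificate for Message Passing

The edge weights can also be used without sampling. Map the input features into the Euclidean unit ball to obtain $H^{(0)}$. For $l=1,\dots,K$, let
$$H^{(l)}_u=\sigma_l\Big(H_u^{(l-1)}+\sum_{v}w_{uv}(G)\big(H_v^{(l-1)}-H_u^{(l-1)}\big)\Big),$$
where each $\sigma_l$ is a fixed $1$-Lipschitz map between unit balls. Node $v$ receives the class of the largest coordinate of $H_v^{(K)}$. Let $\gamma_v$ be the gap between its two largest coordinates on $G$.

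**Theorem 3.** *For every $G$ and $G'\in B_\rho(G)$, the set $T$ of clean nodes whose prediction changes satisfies*
$$\sum_{v\in T}\gamma_v^2\le64K^2\rho.$$

*Proof (sketch).* By Theorem 1(b) and (c), each layer adds at most $\sqrt{32\rho}$ to the Frobenius distance between the embeddings. See Appendix A.3. ∎

Thus an evasion attack changes at most $64K^2\rho/\gamma^2$ predictions of gap at least $\gamma$, even if every injected node is joined to the whole graph. The bound involves neither the size of the graph nor its degrees.

## 5. Implementation in Practice

The flow need not be solved accurately, because a discrete version has exactly the same stability. Fix $\eta\in(0,1/k]$ and $\Lambda\ge1$ independently of the graph. Put $t_0=0$, and for $j\ge1$ put $t_j=\eta(1+\eta)^{j-1}/\Lambda$ and $h_j=t_j-t_{j-1}$. Let $J$ be the first index with $t_J\ge1$. Order pieces lexicographically using node identifiers, so that injection preserves the relative order of the clean pieces.

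> **Algorithm 1: Cover-flow weights**
>
> Set all $b_u$ and $w_M$ to $0$. For $j=1,\dots,J$, and for each piece $M$ in order:
>
> 1. $z\leftarrow(1-\sum_{u\in M}b_u)_+$
> 2. $w_M\leftarrow w_M+h_j(2-h_j|M|)\,z^2$
> 3. $b_u\leftarrow b_u+h_jz$ for every $u\in M$

**Theorem 4.** *Algorithm 1 makes $O(\eta^{-1}\log(\Lambda/\eta))$ passes over the pieces. Its weights satisfy Theorem 1(b) and (c), and hence Theorems 2 and 3, on all graphs. Every piece with $\Delta_M\le\Lambda$ has $w_M\ge 2(1-\eta)^4/(3\Delta_M)$.*

*Proof (sketch).* Each update obeys a discrete energy inequality. See Appendix A.4. ∎

Soundness does not depend on $\Lambda$, and increasing $\Lambda$ costs only logarithmic time. The weights are computed once per graph. The bounds $\underline{p_A}$ and $\overline{p_B}$ then come from the usual Monte Carlo procedure [1, 19].

## 6. Optimality

### 6.1 Limits for All Deletion Schemes

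**Theorem 5.** *Let $\phi$ be any deletion scheme that supports an integer radius $\rho\ge1$.*

*(a) If $\phi$ has rate $\kappa$, then $\rho\le(\ln2)/\kappa$.*

*(b) For each integer $D\ge1$ with $16D^2\le\rho$, there are graphs of maximum degree at most $D$, with arbitrarily many edges, on which $\phi$ keeps at most a $9/(\rho D)$ fraction of the edges with probability greater than $1/3$.*

*(c) If $\phi$ is oblivious, there are arbitrarily large perfect matchings on which it keeps at most a $16/\rho^2$ fraction of the edges with probability greater than $1/4$.*

*Proof (sketch).* Any $\rho$ nodes might be the injected ones, so they must all be isolated with probability at least $1/2$. See Appendix A.5. ∎

By (a), the radius in Corollary 1 is optimal within a factor $3/2$. Part (b) shows, without assuming (1), that the inverse dependence on the degree is necessary. Part (c) shows that the scheme must look at the edges.

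### 6.2 Limits of Node-by-node Certificates

Write $\mathrm{TV}$ for the total variation distance between random edge sets.

**Theorem 6.** *Let $\phi$ be any deletion scheme of rate $\kappa\in(0,1/4]$.*

*(a) For every integer $m\ge1$, there are $G$ and $G'\in B_1(G)$, both of maximum degree at most $m$, such that*
$$\sum_e\big|\mathbb P(e\in\phi(G'))-\mathbb P(e\in\phi(G))\big|\ge\frac\kappa7\ln m.$$

*(b) There are $G$ and $G'\in B_1(G)$ such that*
$$\mathrm{TV}(\phi(G),\phi(G'))\ge\frac{\kappa}{300}\ln\frac1{4\kappa}.$$

*Proof (sketch).* Slide a window around a circulant graph in which every node passes through all degree scales. The scheme must create and later destroy edges at each scale. See Appendix A.6. ∎

The sum in (a) is a lower bound on the expected number of changed edges under every coupling. Hence no scheme of positive rate has bounded node-to-edge sensitivity, however it combines degree projections.

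Part (b) applies more widely. Suppose a proof bounds the effect of one node by $\epsilon$ in total variation on all graphs, and then bounds the effect of $\rho$ nodes by $\rho\epsilon$ or $1-(1-\epsilon)^\rho$. It can certify only $\rho=O(1/(\kappa\log(1/\kappa)))$ as $\kappa\to0$. Cover-flow smoothing reaches $\Omega(1/\kappa)$.

## 7. Related Work

Bojchevski et al. [2] developed smoothing for sparse graphs, and Jia et al. [3] certified bagging. Lai et al. [1] adapted both to GIA and introduced bi-smoothing. Their collective certificate [4] builds on message interception [7] and retains the degree budget. AGNNCert [5] and PGNNCert [6] remove the budget for message-passing models. They keep each direction of an edge more often than we keep the edge, which is consistent with Theorem 5 because they are not black-box. Gosch et al. [8] certify against label and structure poisoning.

The closest technical work is in node differential privacy. Blocki et al. [9] introduced smooth projections onto graphs of bounded degree. Jain et al. [10] and Hu et al. [11] bound node-to-edge sensitivity in terms of the number of high-degree nodes. Aden-Ali et al. [12] recently constructed projections that are node-stable on all graphs; see also [13]. For one fixed $D$, any projection that changes $O(D)$ edges per node already gives the fourth row of Table 1, and we do not claim that case as new. Our result serves every degree at once, which Theorem 6 places beyond such sensitivity bounds. Sensitivity of graph algorithms in general is studied in [18].

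Several ingredients are standard. Raising node values along uncovered edges is in the spirit of primal–dual vertex cover algorithms [15]. Algorithm 1 is a relaxation method for linear inequalities [16]. The nonexpansiveness of convex gradient dynamics is classical and is used for algorithmic stability in [17]. Passing from a divergence bound to a certificate follows [14]. To our knowledge, the weights of Theorem 1 and the separation in Theorem 6 are new.

## 8. Limitations and Future Work

Our results concern retention and certified radius. We have not measured accuracy on benchmarks.

For close votes, the radius in (3) is quadratic in the vote gap, whereas for node deletion it is linear. We do not know the best dependence on the gap, or whether the factor $3/2$ can be removed. Theorem 5(b) covers only $D\le\sqrt\rho/4$, and for degrees far above $\rho$ node deletion keeps more edges than we guarantee. For $k>2$, hubs can make the pieces expensive to enumerate.

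Finally, any scheme that supports a positive radius isolates each node at least half the time (Lemma 1). Black-box certificates, including ours, are therefore most informative when the classifier pools information across the graph, as training does. For evasion attacks on local models, Theorem 3 is the relevant guarantee.

## 9. Conclusion

A degree budget on the attacker is not needed to keep an $\Omega(1/\rho)$ share of a bounded-degree graph. Cover-flow smoothing replaces it, edge by edge and on every graph, with the local degrees. Its largest radius is within a factor $3/2$ of the best possible at its rate, and neither oblivious deletion nor node-by-node accounting can match it.

## Appendix A. Theoretical Proofs

### A.1 Proof of Theorem 1

**(a)** Cover values are nondecreasing and start at $0$, so $0\le z_M\le1$. Hence $b_u(t)\le d_ut$ and $z_M(t)\ge1-\Delta_Mt$. It follows that
$$w_M\ge2\int_0^{1/\Delta_M}(1-\Delta_Mt)^2\,dt=\frac2{3\Delta_M}.$$

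**(b)** Let $b,z$ be the flow on $G$, and $b',z'$ the flow on $G'$. Extend $b$ to the injected nodes by the constant value $1$. Every piece containing an injected node then has $z_M\equiv0$, and the remaining pieces of $G'$ are exactly those of $G$. So the extended $b$ solves the differential equation (2) for $G'$, with a different initial value.

Put $\delta=b'-b$, $s_M=\sum_{u\in M}\delta_u$ and $\zeta_M=z'_M-z_M$. Then $\|\delta(0)\|^2\le\rho$. Since $x\mapsto(1-x)_+$ is nonincreasing and $1$-Lipschitz,
$$s_M\zeta_M\le-\zeta_M^2.\tag{4}$$
Therefore
$$\frac d{dt}\|\delta\|^2=2\sum_u\delta_u\sum_{M\ni u}\zeta_M=2\sum_Ms_M\zeta_M\le-2\sum_M\zeta_M^2.$$
Integrating gives
$$2\sum_M\int_0^\infty(z'_M-z_M)^2\,dt\le\rho.\tag{5}$$
Applying (5) with $G$ the graph on no nodes shows that all weights are finite. Since $\sqrt{w_M}=\sqrt2\,\|z_M\|_{L^2}$, the reverse triangle inequality turns (5) into (b).

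**(c)** Apply (b) to $G-u$ and $G$, and keep only the terms with $u\in M$. ∎

### A.2 Proof of Theorem 2

Add the injected nodes to $G$ as isolated nodes, which does not affect $f_v$. Write $w,w'$ for the weights of $G,G'$. For $M\in\mathcal M(G')$, take independent Poisson counts, with means $\lambda w_M$ under a law $P$ and $\lambda w'_M$ under a law $P'$. Keeping the pieces with positive count produces $\phi(G)$ under $P$ and $\phi(G')$ under $P'$. The prediction is thus the same function of the counts in both cases.

For Poisson laws with means $\alpha$ and $\beta$,
$$\sum_{n\ge0}\sqrt{\frac{e^{-\alpha}\alpha^n}{n!}\cdot\frac{e^{-\beta}\beta^n}{n!}}=e^{-(\sqrt\alpha-\sqrt\beta)^2/2}.$$
By independence and Theorem 1(b), $\sum_x\sqrt{P(x)P'(x)}\ge e^{-\lambda\rho/2}$. Any internal randomness of $f$ can be appended to both laws without changing this affinity.

Write $p_y=p_{v,y}(G)$ and $p'_y=p_{v,y}(G')$. Cauchy–Schwarz on the preimage of each class gives
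$$\sum_y\sqrt{p_yp'_y}\ge e^{-\lambda\rho/2}.\tag{6}$$

Let $A=y_A$, and suppose that $p'_B\ge p'_A$ for some class $B\ne A$. Put $r=(\sqrt{p_A}+\sqrt{p_B})/2$. Since $p_A>p_B$,
$$\sqrt{p_Ap'_A}+\sqrt{p_Bp'_B}\le r\sqrt{p'_A}+r\sqrt{p'_B}.$$
Cauchy–Schwarz and $\sum_yp'_y=1$ now give
$$\Big(\sum_y\sqrt{p_yp'_y}\Big)^2\le2r^2+1-p_A-p_B=1-\tfrac12(\sqrt{p_A}-\sqrt{p_B})^2.$$
By (3), the right-hand side is less than $e^{-\lambda\rho}$. This contradicts (6). ∎

### A.3 Proof of Theorem 3

Again add the injected nodes to $G$ as isolated nodes. Let $W$ have off-diagonal entries $w_{uv}$ and diagonal entries $1-\sum_vw_{uv}$, and define $W'$ likewise. By Theorem 1(c), both matrices are symmetric, nonnegative and stochastic. They have operator norm at most $1$, and all embeddings stay in the unit ball.

If the rows of $H$ lie in the unit ball, row $u$ of $(W'-W)H$ has norm at most $2\sum_v|w'_{uv}-w_{uv}|$. By Cauchy–Schwarz and Theorem 1(c),
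$$\Big(\sum_v|w'_{uv}-w_{uv}|\Big)^2\le\sum_v\big(\sqrt{w'_{uv}}+\sqrt{w_{uv}}\big)^2\sum_v\big(\sqrt{w'_{uv}}-\sqrt{w_{uv}}\big)^2\le4\sum_v\big(\sqrt{w'_{uv}}-\sqrt{w_{uv}}\big)^2.$$
Summing over $u$ counts each edge twice, so Theorem 1(b) gives $\|(W'-W)H\|_F^2\le32\rho$.

Now $W'H'-WH=W'(H'-H)+(W'-W)H$, and each $\sigma_l$ is $1$-Lipschitz. By induction,
$$\|H'^{(K)}-H^{(K)}\|_F\le K\sqrt{32\rho}.$$
Changing the prediction at $v$ moves row $v$ by at least $\gamma_v/\sqrt2$. Hence $\sum_{v\in T}\gamma_v^2/2\le32K^2\rho$. ∎

### A.4 Proof of Theorem 4

The number of passes follows from the definition of $J$. We have $h_1=\eta/\Lambda\le\eta$ and $h_j=\eta t_{j-1}<\eta$ for $2\le j\le J$. So $c_{M,j}:=h_j(2-h_j|M|)$ is positive.

**Stability.** Run the algorithm on $G'$ twice: once from $b'=0$, and once with $b$ initialized to the indicator of the injected nodes. In the second run, pieces containing an injected node have $z=0$ and change nothing. That run therefore returns the weights of $G$.

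In the notation of A.1, the update of $M$ in pass $j$ changes $\|\delta\|^2$ by
$$2h_js_M\zeta_M+h_j^2|M|\zeta_M^2\le-c_{M,j}\zeta_M^2,$$
where we used (4). Let $z_{M,j}$ and $z'_{M,j}$ be the values used in that update. Summing over all updates gives
$$\sum_{M,j}c_{M,j}(z'_{M,j}-z_{M,j})^2\le\rho.$$
Since $\sqrt{w_M}$ is the Euclidean norm of $(\sqrt{c_{M,j}}\,z_{M,j})_j$, parts (b) and (c) follow as in A.1. The proofs of Theorems 2 and 3 use no other property of the weights.

**Retention.** Let $\Delta_M\le\Lambda$ and put $x_j=\Delta_Mt_j$. Throughout pass $j$ we have $b_u\le d_ut_j$, so $z_{M,j}\ge(1-x_j)_+$.

Consider the indices $j\le J$ with $x_{j-1}<1$. Their intervals $[x_{j-1},x_j]$ cover $[0,1]$, and each has length $h_j\Delta_M\le\eta$. Since $|M|\le\Delta_M$, these indices satisfy $c_{M,j}\ge(2-\eta)h_j$. They also satisfy $z_{M,j}\ge(1-\eta-x)_+$ for all $x\in[x_{j-1},x_j]$. Hence
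$$w_M\ge\frac{2-\eta}{\Delta_M}\int_0^1(1-\eta-x)_+^2\,dx\ge\frac{2(1-\eta)^4}{3\Delta_M}.\qquad∎$$

### A.5 Proof of Theorem 5

Give all nodes distinct features.

**Lemma 1.** *Let $\phi$ support radius $\rho$, let $H$ have $n>\rho$ nodes, and let $U$ be the set of non-isolated nodes of $\phi(H)$. Then $\mathbb P(U\cap R=\emptyset)\ge1/2$ for every set $R$ of at most $\rho$ nodes. Moreover, $\mathbb P(|U|\le2n/\rho)>1/3$.*

*Proof.* Let $f$ return $y_B$ if some non-isolated node has the features of a node in $R$, and $y_A$ otherwise. Its vote on $H-R$ is unanimous, and $H\in B_\rho(H-R)$. This proves the first claim.

Now form $R$ from $\rho$ independent uniform nodes. Averaging gives
$$\tfrac12\le\mathbb E(1-|U|/n)^\rho\le\mathbb P(|U|\le2n/\rho)+e^{-2},$$
and $1/2-e^{-2}>1/3$. ∎

**(a)** Let $H$ consist of $\rho$ disjoint stars with $d$ leaves each, and let $R$ be their centers. Lemma 1 and (1) give $1/2\le\exp(-\kappa\rho d/(d+1))$. Let $d\to\infty$.

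**(b)** Let $m$ be a large multiple of $\rho$, and put $s=4m/\rho$. Let $H$ be the union of $D$ independent uniform perfect matchings between two sets of $m$ nodes.

A fixed set of $j\le m/2$ pairs lies in $H$ with probability at most $(2D/m)^j$, by a union bound over assignments of pairs to matchings. We have $2s\le m/2$, and any $s$ nodes contain at most $s^2/4$ pairs that cross the bipartition. So the probability that some $s$ nodes span at least $2s$ edges is at most
$$\binom{2m}{s}\binom{s^2/4}{2s}\Big(\frac{2D}m\Big)^{2s}\le\Big(\frac{e\rho}2\Big)^s\Big(\frac{eD}\rho\Big)^{2s}\le\Big(\frac{e^3}{32}\Big)^s,$$
which tends to $0$.

Any two of the matchings share one edge in expectation. By Markov's inequality, $H$ has at least $Dm-D^2$ edges with probability at least $1/2$. For large $m$ we can therefore fix an $H$ with at least $8Dm/9$ edges in which every set of at most $s$ nodes spans fewer than $2s$ edges.

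By Lemma 1, $|U|\le s$ with probability greater than $1/3$. In that event, fewer than $8m/\rho$ edges are kept. This is at most a $9/(\rho D)$ fraction.

**(c)** Apply Lemma 1 to the complete graph on an even number $n>\rho$ of nodes. With probability greater than $1/3$, the random set of pairs defining $\phi$ contains at most a $4/\rho^2$ fraction of all pairs.

Condition on such a set and draw an independent uniform perfect matching. The expected fraction kept is at most $4/\rho^2$. By Markov's inequality, the fraction is at most $16/\rho^2$ with probability at least $3/4$. The overall probability exceeds $1/4$, so it does for some fixed matching. ∎

### A.6 Proof of Theorem 6

**Construction.** For $1\le i\le m$, put $a_i=\lfloor m^2/i\rfloor$ and $\ell_i=3a_i$. The $a_i$ are strictly decreasing, and $m^2/(2i)\le a_i\le m^2/i$. Let $L=6m^2$ and $N=3L$. On $\mathbb Z_N$, join each $u$ to $u+L-\ell_i$ by an edge of *type $i$*.

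The *window* $G_t$ is the subgraph induced by $t+1,\dots,t+L$. Consider the cyclic sequence
$$G_0,\ G_0\cap G_1,\ G_1,\ G_1\cap G_2,\ \dots,\ G_N=G_0.$$
It has $2N$ steps, each of which adds or removes one node.

Number the nodes of a window $1,\dots,L$. Its edges of type $i$ are $\{p,\,p+L-\ell_i\}$ for $1\le p\le\ell_i$. Each of the $N$ edges of type $i$ thus lies in exactly $\ell_i<N$ windows, and takes each position $p$ once.

Since every $\ell_j\le L/2$, a node $p\le L/2$ has degree $|\{j:\ell_j\ge p\}|\le m$. The window is symmetric under $p\mapsto L+1-p$, so the other endpoint of the edge has the same degree as node $\ell_i+1-p$.

Call the edge *central* if $a_i<p\le2a_i$. Then both $p$ and $\ell_i+1-p$ exceed $m^2/i$. Since $\ell_j\le3m^2/j$, both endpoints have degree at most $3i$. Every window therefore has $a_i$ central edges of type $i$, each with $d_u+d_v\le6i$.

**(a)** By (1), an edge of type $i$ is kept with probability at least $1-e^{-\kappa/(6i)}\ge\kappa/(7i)$ when it is central. In some other window it is absent. Its survival probability therefore has absolute increments summing to at least $2\kappa/(7i)$ around the cycle. Summing over all edges and averaging over the $2N$ steps, some step contributes at least
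$$\frac\kappa7\sum_{i\le m}\frac1i\ge\frac\kappa7\ln m.$$

**(b)** Take $m=\lfloor\kappa^{-1/2}\rfloor\ge2$. Let $P_t$ be the law of $\phi(G_t)$. Let $I(Z)$ be the largest type in an edge set $Z$, with $I(\emptyset)=0$.

For $i\le m/2$, the central edges of types $i,\dots,2i$ satisfy
$$\sum\frac1{d_u+d_v}\ge\sum_{j=i}^{2i}\frac{m^2}{12j^2}\ge\frac{m^2}{24i}.$$
Using (1), $\kappa m^2\le1$ and $1-e^{-x}\ge x/(1+x)$, we get $P_t(I\ge i)\ge\kappa m^2/(25i)$. Consequently,
$$\mathbb E_{P_t}I\ge\frac{\kappa m^2}{25}\ln\big(\lfloor m/2\rfloor+1\big)\ge\frac{\kappa m^2}{50}\ln\frac1{4\kappa}.\tag{7}$$

A nonempty set $Z$ lies in at most $3m^2/I(Z)<N$ windows. Its probability is therefore $0$ in some window and at least $\frac{I(Z)}{3m^2}\sum_tP_t(Z)$ in another, where $t$ ranges over $\mathbb Z_N$. Its absolute increments around the cycle sum to at least twice that amount. Summing over $Z$, halving, and applying (7),
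$$\sum_{\text{steps}}\mathrm{TV}\ge\frac1{3m^2}\sum_t\mathbb E_{P_t}I\ge\frac{N\kappa}{150}\ln\frac1{4\kappa}.$$
One of the $2N$ steps gives the claim. ∎

## Appendix B. Why the Comparison Uses Unanimous Votes

Theorem 1 of [1], as stated in the arXiv version, certifies a prediction when $\tilde p\,(p_A-p_B+1)>1$, where
$$\tilde p=\big(p_n+(1-p_n)(p_e+p_n-p_ep_n)^\tau\big)^\rho.$$
This is valid for unanimous votes. It can fail otherwise, because deleting a clean node removes injected edges and changes the clean sample at the same time.

For example, take $G=K_5$, $p_n=1/2$, $p_e=0$ and $\rho=\tau=1$, so that $\tilde p=3/4$. Let $f_v$ return $y_B$ if $v$ is isolated and the sample has one or three edges, or if $v$ has a neighbor with a special feature absent from $G$. Otherwise let it return $y_A$.

Then $p_B=5/16$ and $p_A=11/16$, so $\tilde p\,(p_A-p_B+1)=33/32>1$. Attaching one special node to $v$ raises the probability of $y_B$ to $5/16+1/4=9/16$, which changes the prediction. None of our proofs relies on that theorem.
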